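# The High-SNR Private Key Capacity Region of the Gaussian State-Dependent Multiple Access Channel with Public Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters each agree on a key with the receiver of a Gaussian multiple access channel, helped by a public channel of unlimited capacity. Each key must be hidden from the other transmitter and from an eavesdropper who hears the public discussion but has no channel output. An additive i.i.d. state of finite variance is known non-causally to both transmitters. We determine the private key capacity region to within $1/\min(P_1,P_2)$ bits per key, where $P_1,P_2$ are the signal-to-noise ratios, and hence exactly in the limit where both are large. The outer bound allows arbitrary interactive discussion and unlimited conferencing. The inner bound uses only the backward channel, over which the receiver announces its output modulo a lattice. This strictly improves on the ordinary capacity region at high SNR. For equal powers, the gain in sum capacity tends to $\frac12\log_2\frac{3456}{3125}$ bits, attained at input correlation $1/5$. For finite channels without state, public feedback can multiply the private key sum capacity by a factor arbitrarily close to two, but not more.

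## I. Introduction

Terminals connected by a noisy channel can use public discussion to turn their observations into secret keys, as Maurer [1] and Ahlswede and Csiszár [2] showed. In a network, a central node often needs a separate key with each user, hidden from the other users. Ye and Narayan [3] studied such private keys for correlated sources. Salimi et al. studied them over generalized multiple access channels, with forward discussion [4] and with feedback [5]. Bahrami, Bereyhi, Mirmohseni and Aref [6] considered a state-dependent multiple access channel (SD-MAC) with conferencing transmitters and a backward public channel. They gave bounds on the private key region when the receiver speaks after the transmission has ended. Zhang, Zhou and Zhang [7] recently treated two keys with a silent receiver.

The receiver could also speak during the transmission. For one key common to all three terminals, Csiszár and Narayan [8] asked whether this helps, and Tyagi and Watanabe [9] showed that it does. Their scheme lets both transmitters recover the channel output, and Ozarow's scheme for the Gaussian channel [10] also relies on full output feedback. Such schemes cannot produce private keys, because a transmitter who knows the output can decode whatever the receiver decodes. More generally, feedback helps a multiple access channel by making the inputs dependent, and dependence is information that one transmitter has about the other. It is therefore not evident that feedback can help private keys when the transmitters observe no channel output of their own.

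### Main Contributions and Organization

We show that feedback does help, and for the Gaussian SD-MAC at high SNR we determine by how much. Inputs with correlation $\rho$ have mutual information $\delta(\rho)=-\frac12\log(1-\rho^2)$. Up to a vanishing gap, the capacity region is the union over $\rho$ of the cut-set regions for correlation $\rho$, with each key rate reduced by $\delta(\rho)$. To our knowledge, neither the gain nor the matching outer bound was known.

The inner bound rests on a feedback scheme that correlates the inputs through the channel noise, while the receiver learns almost nothing about them in advance. It draws on several earlier ideas. Noorzad, Effros and Langberg [11] showed that a little input dependence can buy a much larger gain in sum rate. Modulo operations have been used for noisy feedback [12] and for untrusted relays [13]. We remove the state by Costa's method [14], [15]. Our outer code is a state-dependent version of coding for confidential messages [16], proved by the binning method of [17].

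The outer bound uses dependence balance [18] and monotone potentials with an auxiliary receiver [19]. The closest converse is that of Gohari and Kramer [20], who combine these tools for keys hidden from one external eavesdropper. Here the transmitters also hide their keys from each other, and we show that the sum rate then pays for the dependence twice. The choice of Gaussian auxiliary receiver follows [21], [22].

Section II defines the problem and Section III states the results. Section IV gives examples, and Section V contains the proofs.

## II. Problem Definition

Logarithms are to base 2, $C(x)=\frac12\log(1+x)$, and $[x]^+=\max(x,0)$.

An SD-MAC is a memoryless channel $p(y|x_1,x_2,s)$ with an i.i.d. state. Both transmitters know $S^n$ in advance. The receiver may observe a memoryless degraded version of $S^n$, possibly a constant. The *Gaussian SD-MAC* is
$$Y_i=X_{1i}+X_{2i}+S_i+N_i,\qquad \frac1n\sum_{i=1}^n \mathbb E X_{ji}^2\le P_j,\quad j=1,2,$$
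where $P_1,P_2>0$, the noise is standard Gaussian, and the state has any law of finite variance.

The transmitters and the receiver have independent local randomness $W_1,W_2,W_3$. Before each channel use and after the last one, the terminals may exchange finitely many public messages, and the transmitters may exchange conference messages. Messages have unlimited rate and may be real-valued. Every message and input is a function of what its sender knows at that time.

The final view $\Omega_j$ of transmitter $j$ consists of $W_j$, $S^n$, and all public and conference messages. Transmitter $j$ computes a key $K_j\in[1:2^{nR_j}]$, and the receiver computes an estimate $\hat K_j$.

**Definition 1.** A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some protocol satisfies, for $j=1,2$,
$$\Pr\{K_j\ne\hat K_j\}<\epsilon,\qquad \tfrac1n I(K_j;\Omega_{3-j})<\epsilon,\qquad \tfrac1nH(K_j)>R_j-\epsilon .$$

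**Definition 2.** The private key capacity region is the set of achievable pairs. The sum capacity $C_\Sigma$ is the largest achievable $R_1+R_2$.

The second condition in Definition 1 also protects each key from an eavesdropper on the public channel. This is the private key problem of [6] with three changes. Discussion may be two-way and interleaved with transmission, secrecy holds against the other transmitter's entire view, and the eavesdropper has no channel output. Our outer bounds remain valid if she has one.

## III. Main Results

Put
$$q=\sqrt{P_1P_2},\qquad P(\rho)=P_1+P_2+2\rho q,\qquad \delta(\rho)=-\tfrac12\log(1-\rho^2).$$

### A. Inner and Outer Bounds

**Theorem 1 (Gaussian Inner Bound).** For the Gaussian SD-MAC and any $\rho\in[0,1)$, every nonnegative pair satisfying
$$R_j\le \tfrac12\log\big(P_j(1-\rho^2)\big)-\delta(\rho),\quad j=1,2,\qquad R_1+R_2\le\tfrac12\log P(\rho)-2\delta(\rho) \tag{1}$$
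is achievable. The protocol needs no conferencing, no public messages from the transmitters, and no state information at the receiver.

*Outline of the Proof.* The receiver announces each output block modulo a lattice. From this, transmitter 2 recovers a scaled copy of transmitter 1's next input plus the channel noise, and sends it in the next block. The lattice cell is only slightly larger than the noise, so the announcement leaks $\delta(\rho)$ bits per channel use. See Section V-A.

**Theorem 2 (General Outer Bound).** Consider any SD-MAC. Let $J$ be the output of an auxiliary channel $p(j|x_1,x_2,s)$, conditionally independent of $Y$ given $(X_1,X_2,S)$. Assume either finite alphabets, or that $I(X_1,X_2;Y,J|S)<\infty$ for all inputs of finite power and that the inputs are power constrained.

If $(R_1,R_2)$ is achievable, then for every $\epsilon>0$ there are $(U,X_1,X_2)$ obeying the power constraints, with $S$ a function of $U$ and $U\to(X_1,X_2,S)\to(Y,J)$, such that
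$$
\begin{aligned}
R_1&\le I(X_1;Y,J|X_2,U)-\Delta+\epsilon,\\
R_2&\le I(X_2;Y,J|X_1,U)-\Delta+\epsilon,\\
R_1+R_2&\le I(X_1,X_2;Y,J|U)-2\Delta+\epsilon,
\end{aligned}\tag{2}
$$
where
$$\Delta=I(X_1,X_2;J|U)-I(X_1;J|X_2,U)-I(X_2;J|X_1,U).$$

*Proof:* See Section V-B.

When $I(X_1;X_2|U)$ is finite, $\Delta=I(X_1;X_2|U)-I(X_1;X_2|J,U)$. Thus $\Delta$ is the input dependence that $J$ removes.

**Theorem 3 (Gaussian Outer Bound).** Let $g=C\big(\frac1{2(1+P_1+P_2)}\big)$. Every achievable pair for the Gaussian SD-MAC satisfies, for some $\rho\in[0,1/5]$,
$$R_j\le C\big(P_j(1-\rho^2)\big)-\delta(\rho)+g,\quad j=1,2,\qquad R_1+R_2\le C\big(P(\rho)\big)-2\delta(\rho)+g. \tag{3}$$

*Proof:* See Section V-C.

### B. Capacity Results

**Corollary 1 (Capacity Region).** Let $P_{\min}=\min(P_1,P_2)$. If $(R_1,R_2)$ satisfies (3) for some $\rho\in[0,1/5]$, then $([R_1-1/P_{\min}]^+,[R_2-1/P_{\min}]^+)$ is achievable with the backward channel alone.

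*Proof:* We have $C(x)-\frac12\log x\le\frac{\log e}{2x}$, $g\le\frac{\log e}{8P_{\min}}$ and $1-\rho^2\ge\frac{24}{25}$. So each bound in (3) exceeds its counterpart in (1) by at most $\frac{31\log e}{48P_{\min}}<\frac1{P_{\min}}$. If both reduced rates are positive, Theorem 1 applies. Otherwise the reduced pair lies in the region (5) below. ∎

**Corollary 2 (Sum Capacity).** Let $\beta=2q/(P_1+P_2)$ and
$$\gamma(\beta)=\max_{0\le\rho<1}\tfrac12\log\big[(1+\beta\rho)(1-\rho^2)^2\big].$$
For the Gaussian SD-MAC with $P_1,P_2\ge3$,
$$0\le C_\Sigma-\tfrac12\log(P_1+P_2)-\gamma(\beta)\le\frac{1.1}{P_1+P_2}. \tag{4}$$

*Proof:* The maximizer solves $5\beta\rho^2+4\rho=\beta$, so it lies in $(0,1/5]$. At this $\rho$, all bounds in (1) are positive and $P_1P_2(1-\rho^2)^2\ge1.38(P_1+P_2)\ge P(\rho)$. Hence the sum bound in (1) is attained. At every $\rho$, the sum bound in (3) exceeds that in (1) by at most $\frac{3\log e}{4(P_1+P_2)}$. ∎

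Since $\gamma(\beta)>0$, the sum capacity exceeds $C(P_1+P_2)$ at high SNR for every fixed power ratio. The next result shows that this gain requires the receiver to speak during the transmission.

**Corollary 3 (No Interleaved Feedback).** Suppose the receiver is silent between the first and last channel uses. Then the achievable pairs of the Gaussian SD-MAC are exactly those with
$$R_j\le C(P_j),\quad j=1,2,\qquad R_1+R_2\le C(P_1+P_2). \tag{5}$$
For a finite channel without state, they form its ordinary capacity region.

*Proof:* The converse is given at the end of Section V-B. Achievability of (5) is shown after (9). Without state, an ordinary code suffices, since the transmitters observe nothing. ∎

## IV. Examples

### A. The Symmetric Gaussian Channel

For $P_1=P_2=P$, the maximizer in Corollary 2 is $\rho=1/5$, and
$$\lim_{P\to\infty}\big[C_\Sigma-C(2P)\big]=\tfrac12\log\frac{3456}{3125}\approx0.0726\text{ bits}.$$
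By (4), $C_\Sigma>C(2P)$ for every $P\ge5$. At $P=100$, we get $3.894\le C_\Sigma\le3.901$. The sum capacity without interleaved feedback is about $3.826$.

### B. A Channel Where Feedback Nearly Doubles the Sum Capacity

For a finite channel without state, Theorem 2 with constant $J$ bounds each $R_j$ by the ordinary sum capacity. Discussion can therefore at most double the sum rate. We show that the factor two is best possible, using a channel with good and bad input pairs in the spirit of [23].

Let $\mathbb F$ be a field of size $2^f$, and let $u,u',v,v'$ range over $\mathbb F^{b/f}$, a set of size $2^b$. Transmitter 1 sends $(u,u')$, and transmitter 2 sends $(v,v',z)$ with $z\in\mathbb F$. The receiver always obtains $\langle u',v'\rangle$. It also obtains $(u,v)$ if $\langle u,v\rangle=z$, and an erasure otherwise.

*With feedback.* The transmitters draw uniform vectors $u_t,v_t$ and use $u'_t=u_{t+1}$, $v'_t=v_{t+1}$. The receiver announces $\langle u'_t,v'_t\rangle$, which becomes $z_{t+1}$. Nothing is erased after the first use, and the feedback has at most $f$ bits per use. By Lemma 1 below, $R_1=R_2=b-f$ is achievable.

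*Without feedback.* Let the inputs be independent. Call $(u,v)$ light if $p(u)p(v)<2^{-b-\sqrt b}$. At most $2^{b+\sqrt b}$ pairs are not light. For $0\le i<2b$, let
$$\mathcal U_i=\{u:2^{-i-1}<p(u)\le2^{-i}\},\qquad \mathcal V_i=\{v:p(v)<2^{i+1-b-\sqrt b}\}.$$
Apart from probability at most $2^{-b}$, the light pairs lie in the sets $\mathcal U_i\times\mathcal V_i$.

On each such set, write the indicator of $\langle u,v\rangle=z$ as an average over the additive characters $\chi$ of $\mathbb F$. The trivial character contributes at most $2^{-f}p(\mathcal U_i)$ to its expectation. For nontrivial $\chi$, the matrix $\chi(\langle u,v\rangle)$ has norm $2^{b/2}$. The other characters therefore contribute at most
$$\big(2^b\cdot2^{-i}\cdot2^{i+1-b-\sqrt b}\big)^{1/2}=2^{(1-\sqrt b)/2}.$$
So a light pair is delivered with probability at most $2^{-f}+o(1)$ as $b\to\infty$, and
$$H(Y)\le f+\log3+b+\sqrt b+2b\big(2^{-f}+o(1)\big).$$
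Letting $b\to\infty$ and then $f\to\infty$, the ratio of the two sum capacities tends to two.

## V. Proofs

### A. Proof of Theorem 1

We first show how to turn a feedback scheme of fixed length into keys.

A *block scheme* of length $m$ specifies variables $(Q,U_1,U_2)$, jointly distributed with the state block $S$, such that $U_1\to(Q,S)\to U_2$. The receiver feeds back functions of its past outputs. Transmitter $j$ computes its inputs from $(U_j,Q,S)$ and the feedback so far, with expected power at most $P_j$. Write $Y$ for all outputs and $F$ for all feedback, and put
$$
\begin{aligned}
G_j&=I(U_j;Y|U_{3-j},Q)-I(U_j;S|U_{3-j},Q),\\
G_{12}&=I(U_1,U_2;Y|Q)-I(U_1,U_2;S|Q),\\
L&=I(U_1,U_2;F|Q,S).
\end{aligned}
$$
All these mutual informations and $I(Q;S)$ are assumed finite.

**Lemma 1.** Let $c>0$ be a rate at which transmitter 1 can communicate reliably without feedback. If $r_1,r_2>0$ satisfy $r_j<G_j-L$ and $r_1+r_2<G_{12}-2L$, then $(r_1,r_2)/(m+I(Q;S)/c)$ is achievable with the backward channel alone.

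*Proof:* We use three standard facts about $\ell\to\infty$ i.i.d. copies. In them, $V_1,V_2$ are finite-valued, the side information $O$ is arbitrary, binnings are random and public, and "close" means within $o(1)$ in total variation.

- *Slepian–Wolf coding.* Bin indices of rates $e_1>H(V_1|V_2,O)$ and $e_2>H(V_2|V_1,O)$, with $e_1+e_2>H(V_1,V_2|O)$, allow $(V_1^\ell,V_2^\ell)$ to be decoded from $O^\ell$.
- *Privacy amplification.* A bin index of $V_j^\ell$ of rate below $H(V_j|O)$ is close to uniform and independent of $O^\ell$ and the binning.
- *Soft covering* [24]. From a random codebook of rate above $I(Q;S)$, the likelihood encoder selects $Q^\ell$ so that $(Q^\ell,S^\ell)$ is close to i.i.d.

Each $G$ is a signed sum of finite terms $I(U_a;Y|Q)$ and $I(U_a;S|Q)$ with $a\subseteq\{1,2\}$. The strict inequalities therefore survive when each $U_j$ in the $G$'s is replaced by a fine enough finite quantization $V_j$. For small $\eta>0$, put
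$$e_j=H(V_j|Q,S)-L-r_j-\eta .$$
As $V_1$ and $V_2$ are independent given $(Q,S)$, these rates meet the Slepian–Wolf conditions for $O=(Y,Q)$. They also satisfy $e_j+r_j<H(V_j|U_{3-j},Q,S,F)$.

Consider an ideal experiment with $\ell$ independent runs of the scheme. Let $(E_j,K_j)$ be bin indices of $V_j^\ell$ of rates $(e_j,r_j)$. Both keys can be decoded from $(E_1,E_2,Y^\ell,Q^\ell)$. The pair $(E_j,K_j)$ is close to uniform and independent of $(U_{3-j},Q,S,F)^\ell$ and the binnings. In particular, $(E_1,E_2)$ is close to uniform and independent of $(Q,S)^\ell$ and the binnings.

The actual protocol is as follows.

1. The receiver announces the binnings, independent uniform $E_1,E_2$, a codebook of rate $I(Q;S)+\eta$, and a random seed for the likelihood encoder.
2. Both transmitters compute the same $Q^\ell$ from $S^\ell$.
3. Transmitter $j$ samples $U_j^\ell$ from its ideal conditional law given $(Q^\ell,S^\ell,E_j)$ and the binning. The terminals run the $\ell$ blocks.
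4. Transmitter 1 sends the index of $Q^\ell$ in $\ell(I(Q;S)/c+O(\eta))$ further channel uses, with no feedback.

In the ideal experiment, $U_1^\ell$ and $U_2^\ell$ are conditionally independent given $(Q^\ell,S^\ell,E_1,E_2)$ and the binnings, with the laws used in step 3. Hence the actual and ideal joint laws are close. The rest of the view of transmitter $3-j$ is conditionally independent of $K_j$ given $(U_{3-j},Q,S,F)^\ell$, $E_1,E_2$ and the binnings. Reliability follows, and continuity of entropy gives secrecy and uniformity.

To meet the power constraints, append $\eta\ell$ idle uses, and let a transmitter fall silent before it would exceed its energy budget. By the law of large numbers, this happens with probability $o(1)$. Finally let $\eta\to0$. ∎

Next fix $\sigma^2,\epsilon>0$. By Poltyrev's theorem [25], there are lattices $\Lambda\subset\mathbb R^d$ whose cell volume has logarithm
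$$\lambda=\tfrac d2\log(2\pi e\sigma^2)+d\epsilon$$
and whose Voronoi cell contains an $\mathcal N(0,\sigma^2I_d)$ vector except with probability exponentially small in $d$. Let $\kappa(x)$ be the lattice point nearest to $x$, and let $x\bmod\Lambda=x-\kappa(x)$.

**Lemma 2.** Let $Z\sim\mathcal N(0,vI_d)$ with $v>0$ fixed and $d\to\infty$. If $v\le\sigma^2$, then $H(\kappa(Z))=o(1)$. For every $v$ and every shift $x$,
$$h\big((Z+x)\bmod\Lambda\big)\ge\tfrac d2\log\big(2\pi e\min(v,\sigma^2)\big)-o(1).$$

*Proof:* Let $v\le\sigma^2$. The Voronoi cell is convex and contains $0$, so $\Pr\{\kappa(Z)\ne0\}$ is exponentially small. Since $|\kappa(Z)|\le2|Z|$, so is $\mathbb E|\kappa(Z)|^2$, by Cauchy–Schwarz.

The minimum distance of $\Lambda$ is eventually at least $1$, as otherwise the error probability would not vanish. So at most $(2i+3)^d$ lattice points have norm below $i+1$. Gibbs' inequality gives
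$$H(\kappa(Z))\le d^2\,\mathbb E|\kappa(Z)|^2+\log\Big(1+\sum_{i\ge1}(2i+3)^d2^{-d^2i^2}\Big)=o(1).$$
Now $h(Z\bmod\Lambda)\ge h(Z)-H(\kappa(Z))$, and shifts preserve entropy on $\mathbb R^d/\Lambda$. For $v>\sigma^2$, condition on an independent component of $Z$ of variance $v-\sigma^2$. ∎

If $\rho=0$ or one rate is zero, a pair satisfying (1) lies in (5), which is treated after (9). So assume $\rho,R_1,R_2>0$. Then (1) implies $P_j(1-\rho^2)>1$. Put
$$\sigma^2=\frac1{1-\rho^2},\qquad s=\sigma^2-1,\qquad a_1=\sqrt{P_1/s},\qquad a_2=\sqrt{P_2}/\sigma .$$
The scheme has $k$ sub-blocks of length $d$, so $m=dk$. From now on $t$ indexes sub-blocks, and $o(1)$ refers to $d\to\infty$.

*Auxiliary Variables.* Let $A_0,\dots,A_k\sim\mathcal N(0,sI_d)$ and $N_0\sim\mathcal N(0,I_d)$ be independent of each other, of $S$, and of the channel noises $N_1,\dots,N_k$. Put $\Theta_1=(A_0,\dots,A_k)$ and $\Theta_2=N_0$. For $1\le t\le k$, define
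$$\Gamma_t(\Theta_1)=a_1A_{t-1}-A_t,\qquad D_t=\Gamma_t(\Theta_1)\bmod\Lambda,\qquad B_t=A_t+N_t,$$
$$\hat Y_t=b_tA_{t-1}+a_2N_{t-1}+N_t,$$
where $b_1=a_1$ and $b_t=a_1+a_2$ for $t\ge2$. Let $M_j$ be the linear map with $\mathbb E[\Theta_j|\hat Y]=M_j\hat Y$, and set
$$U_j=\Theta_j+M_jS,\qquad Q_t=\Gamma_t(U_1)\bmod\Lambda .$$
Then $U_1\to(Q,S)\to U_2$. Transmitter $j$ can compute $\Theta_j$, and both can compute $D_t=(Q_t-\Gamma_t(M_1S))\bmod\Lambda$.

*Encoding and Use of the Public Channel.* Transmitter 1 sends $X_{1t}=a_1A_{t-1}$. The receiver announces $F_t=Y_t\bmod\Lambda$. Transmitter 2 sends $X_{21}=a_2N_0$ and then
$$X_{2,t+1}=a_2\big[(F_t-X_{2t}-S_t-D_t)\bmod\Lambda\big]=a_2\,[B_t\bmod\Lambda]. \tag{6}$$
The power constraints hold because $|B_t\bmod\Lambda|\le|B_t|$.

Let $\tilde Y=\hat Y+S$. By (6), $Y_1=\tilde Y_1$ and $Y_t=\tilde Y_t-a_2\kappa(B_{t-1})$ for $t\ge2$. The vector $\boldsymbol\kappa=(\kappa(B_t))_{t\le k}$ has entropy $o(1)$ by Lemma 2. Replacing $Y$ by $\tilde Y$ therefore changes each $G$ by $o(1)$.

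*Secrecy Analysis.* Given $(U_1,U_2,S)$ and the earlier feedback, $F_t$ is a shift of $N_t$ modulo $\Lambda$. By Lemma 2,
$$L\le k\big[\lambda-h(N_1\bmod\Lambda)\big]\le m\big(\delta(\rho)+\epsilon\big)+o(1). \tag{7}$$
Given $A_t,\dots,A_k$, which determine $D_{t+1},\dots,D_k$, the vector $\Gamma_t(\Theta_1)$ has variance $P_1>\sigma^2$ per coordinate. The chain rule in reverse order and Lemma 2 give
$$I(Q;S)\le k\lambda-h(D)\le m\epsilon+o(1). \tag{8}$$

*Removal of the State.* The errors $\Xi_j=\Theta_j-M_j\hat Y$ are jointly independent of $(\hat Y,S)$, and $U_j=\Xi_j+M_j\tilde Y$. For nonempty $a\subseteq\{1,2\}$ with complement $\bar a$, this gives Costa's identity
$$I(U_a;\tilde Y|U_{\bar a})-I(U_a;S|U_{\bar a})=h(\Theta_a|\Theta_{\bar a})-h(\Xi_a|\Xi_{\bar a})=I(\Theta_a;\hat Y|\Theta_{\bar a}). \tag{9}$$
All terms are finite because $S$ has finite variance. The same identity holds for $m=1$ with independent $\Theta_j=X_j\sim\mathcal N(0,P_j)$ and $\hat Y=X_1+X_2+N$. Lemma 1 with constant $Q$ and $F$ then shows that (5) is achievable.

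We return to the lattice scheme. The right side of (9) equals $h(\hat Y|\Theta_{\bar a})-kh(N_1)$. If $1\in a$, the representation of $U_j$ through $\Xi_j$ also gives $h(Q|\tilde Y,U_{\bar a})=h(D|\hat Y,\Theta_{\bar a})$, so
$$I(Q;\tilde Y|U_{\bar a})\le k\lambda-h(D|\hat Y,\Theta_{\bar a}).$$
Since $Q$ is a function of $U_1$, conditioning on $Q$ lowers the first term of (9) by $I(Q;\tilde Y|U_{\bar a})$ and does not raise the second. For $a=\{2\}$ it changes nothing. Therefore
$$
\begin{aligned}
G_2&\ge h(\hat Y|\Theta_1)-kh(N_1)-o(1),\\
G_1&\ge h(\hat Y,D|N_0)-kh(N_1)-k\lambda-o(1),\\
G_{12}&\ge h(\hat Y,D)-kh(N_1)-k\lambda-o(1).
\end{aligned}\tag{10}
$$

*Individual Rates.* Given $\Theta_1$ and $N_k$, the map $(N_0,\dots,N_{k-1})\mapsto\hat Y$ is triangular with diagonal $a_2$. Hence
$$G_2\ge m\log a_2-o(1)=\tfrac m2\log\big(P_2(1-\rho^2)\big)-o(1). \tag{11}$$

Write $\Gamma_t=\Gamma_t(\Theta_1)$ and $B_0=N_0$. Then $\hat Y_t=\Gamma_t+B_t+a_2B_{t-1}$, and so
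$$B_t=\kappa(B_t)+\big[(\hat Y_t-a_2B_{t-1}-D_t)\bmod\Lambda\big].$$
By induction, $(\hat Y,D,N_0,\boldsymbol\kappa)$ determines $B=(B_1,\dots,B_k)$ and $\Gamma$. The lattice-valued vector $\Gamma-D$ thus has entropy at most $H(\boldsymbol\kappa)$ given $(\hat Y,D,N_0)$, and
$$h(\hat Y,D|N_0)\ge h(\hat Y,\Gamma|N_0)-o(1).$$
Given $N_0$, the map $(B,\Gamma)\mapsto(\hat Y,\Gamma)$ preserves volume. Hence
$$h(\hat Y,\Gamma|N_0)=h(B,\Gamma)\ge h(\Gamma|A_k)+h(B|\Theta_1)=\tfrac m2\log(2\pi eP_1)+kh(N_1).$$
With (10), this gives
$$G_1\ge\tfrac m2\log\big(P_1(1-\rho^2)\big)-m\epsilon-o(1). \tag{12}$$

*Sum Rate.* Per coordinate, let $v_t=\operatorname{Var}(\hat Y_t|\hat Y^{t-1})$ and $\mu_t=\operatorname{Var}(N_t|\hat Y^t)$, with $\mu_0=1$. Then
$$v_t=1+b_t^2s+a_2^2\mu_{t-1},\qquad \mu_t=1-1/v_t .$$
Since $(a_1+a_2)^2s+a_2^2=P(\rho)$, we have $v_t=1+P(\rho)-a_2^2/v_{t-1}$ for $t\ge2$. Both $v_1$ and $P(\rho)$ are at least $a_2^2$, so by induction $v_t\ge P(\rho)$ for $t\ge2$. The recursion is given by an increasing map, so $v_t$ is monotone. It lies in $[1+P_1,1+P(\rho)]$, so it converges and $\mu_{t-1}/\mu_t\to1$.

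Condition on $\hat Y$, $A_t,\dots,A_k$ and $N_t,\dots,N_k$. The information about $A_{t-1}$ is then that in $(\hat Y^{t-1},\hat Y_t-N_t)$. So $\Gamma_t$ is conditionally Gaussian, with variance per coordinate
$$w_t=a_1^2\,\frac{s\,a_2^2\mu_{t-1}}{b_t^2s+a_2^2\mu_{t-1}}=\frac{P_1a_2^2\mu_{t-1}}{\mu_tv_t}.$$
Apply the chain rule in reverse order and Lemma 2 to $h(D|\hat Y)$. Since $h(\hat Y)-kh(N_1)=\frac d2\sum_t\log v_t$, (10) yields
$$G_{12}\ge\frac d2\sum_{t=1}^k\log\min\Big\{v_t,\;P_1P_2(1-\rho^2)^2\frac{\mu_{t-1}}{\mu_t}\Big\}-m\epsilon-o(1). \tag{13}$$

Insert (7), (8) and (11)–(13) in Lemma 1. A rate $c>0$ is available by treating the state as noise. Let $d\to\infty$, then $k\to\infty$, then $\epsilon\to0$. We obtain the individual bounds in (1), together with
$$R_1+R_2\le\tfrac12\log\min\{P(\rho),P_1P_2(1-\rho^2)^2\}-2\delta(\rho).$$
The constraint from the second term of the minimum is the sum of the individual bounds, so it is redundant. ∎

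### B. Proof of Theorem 2

Fix a protocol. At each channel use, generate $J_i$ from $(X_{1i},X_{2i},S_i)$ with fresh noise, and show it to no terminal. At any stage of the protocol, use the following notation.

- $F$ consists of $S^n$ and all public and conference messages so far.
- $V$ consists of $W_3$, the noise that generates the receiver's state observation, and the outputs so far.
- $\mathbf J$ consists of the auxiliary outputs so far.

Each message is a function of $F$ and one of $W_1,W_2,V$. All past inputs are functions of $(W_1,W_2,F)$, so
$$I(V;\mathbf J|W_1,W_2,F)=0. \tag{14}$$
Define the potentials
$$
\begin{aligned}
\alpha_j&=I(W_j;\mathbf J|W_{3-j},F),\\
\Phi_j&=I(W_j;W_{3-j},V|\mathbf J,F),\\
\Phi&=I(W_1;W_2|\mathbf J,F)+I(W_1,W_2;V|\mathbf J,F).
\end{aligned}
$$
All are zero initially.

*Messages increase no potential.* If $M$ is a function of $(A,Z)$ or of $(B,Z)$, then $I(A;B|Z,M)\le I(A;B|Z)$. This covers $\Phi_j$. It covers $\alpha_j$ because (14) gives $\alpha_j=I(W_j,V;\mathbf J|W_{3-j},F)$. By the chain rule, $\Phi$ is symmetric in $(W_1,W_2,V)$. When the sender is listed first, the inequality applies to both of its terms.

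*Effect of a channel use.* Let $U_i=(F,\mathbf J)$ just before use $i$, and let $V$ also denote its value then. We omit the index $i$. The input $X_j$ is a function of $(W_j,U)$, and $(Y,J)$ depends on the past only through $(X_1,X_2,S)$. Hence $\alpha_j$ increases by
$$I(W_j;J|W_{3-j},U)\le I(X_j;J|X_{3-j},U). \tag{15}$$
The chain rule, (15) and $I(W_1,W_2;J|U)=I(X_1,X_2;J|U)$ give
$$
\begin{aligned}
I(W_1;W_2|J,U)&=I(W_1;W_2|U)+I(W_1;J|W_2,U)+I(W_2;J|W_1,U)-I(W_1,W_2;J|U)\\
&\le I(W_1;W_2|U)-\Delta_i,
\end{aligned}
$$
where $\Delta_i$ is $\Delta$ evaluated at time $i$. Since $I(J;V|W_1,W_2,U)=0$, we also have
$$
\begin{aligned}
I(W_1,W_2;V,Y|J,U)&\le I(W_1,W_2;V|U)+I(X_1,X_2;Y|J,U),\\
I(W_j;V,Y|W_{3-j},J,U)&\le I(W_j;V|W_{3-j},U)+I(X_j;Y|X_{3-j},J,U).
\end{aligned}
$$
Adding these bounds, $\alpha_j+\Phi_j$ increases by at most
$$I(X_j;Y,J|X_{3-j},U)-\Delta_i. \tag{16}$$
The right sides of (15) for $j=1,2$ sum to $I(X_1,X_2;J|U)-\Delta_i$. So $\alpha_1+\alpha_2+\Phi$ increases by at most
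$$I(X_1,X_2;Y,J|U)-2\Delta_i. \tag{17}$$

*The final potentials bound the keys.* Take protocols whose error parameter tends to zero. Since $\Omega_{3-j}=(W_{3-j},F)$ and $K_j$ is a function of $(W_j,F)$, secrecy gives
$$nR_j\le H(K_j|W_{3-j},F)+o(n)\le\alpha_j+H(K_j|W_{3-j},\mathbf J,F)+o(n).$$
Fano's inequality gives $H(K_1,K_2|V,F)=o(n)$. Therefore $H(K_j|W_{3-j},\mathbf J,F)\le\Phi_j+o(n)$, and
$$H(K_1|W_2,\mathbf J,F)+H(K_2|W_1,\mathbf J,F)\le H(K_1,K_2|\mathbf J,F)\le\Phi+o(n).$$
Thus $nR_j\le\alpha_j+\Phi_j+o(n)$ and $n(R_1+R_2)\le\alpha_1+\alpha_2+\Phi+o(n)$. Sum (16) and (17) over $i$, and include a uniform time index in $U$. This proves (2). ∎

*Converse for Corollary 3.* Take $J$ constant. Until the first channel use $\Phi=0$, so $I(W_1;W_2|F)=0$. Messages from the transmitters preserve this. If the receiver is silent during transmission, (2) therefore holds with $\Delta=0$ and $X_1\to U\to X_2$. These are the usual bounds for a multiple access channel. ∎

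### C. Proof of Theorem 3

The function $f(\rho)=C(P(\rho))-2\delta(\rho)$ is strictly concave on $[0,1)$. Its maximizer $\rho_0>0$ satisfies
$$q(1-\rho_0^2)/\rho_0=2\big(1+P(\rho_0)\big). \tag{18}$$
Since $P(\rho_0)\ge2q(1+\rho_0)$, we have $\rho_0\le1/5$.

*Choice of the Auxiliary Receiver.* Fix $\rho\in(0,\rho_0]$. Let $J=X_1+X_2+N'$, where $N'$ is independent Gaussian noise of variance $\nu=q(1-\rho^2)/\rho$. By (18), $\nu\ge2(1+P_1+P_2)$. With $\nu_0=\nu/(1+\nu)$, it follows that
$$C(x/\nu_0)\le C(x)+g\qquad\text{for all }x\ge0. \tag{19}$$
Given $S$, the pair $(Y,J)$ has a sufficient statistic $\bar Y$, equal to $X_1+X_2$ plus Gaussian noise of variance $\nu_0$. Moreover, $J$ equals $\bar Y$ plus independent Gaussian noise of variance $\nu-\nu_0$.

*Evaluation of (2).* Let $r=\mathbb E[X_1X_2]/q$. Define $\tau$ by
$$I(X_1,X_2;Y,J|U)=C(P(\tau)/\nu_0).$$
Then $P(\tau)\ge0$, and the maximum entropy bound gives $\tau\le r\le1$. The conditional entropy power inequality gives $I(X_1,X_2;J|U)\ge C(P(\tau)/\nu)$.

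Put $\tau_+=[\tau]^+$. The estimate $r\sqrt{P_j/P_{3-j}}\,X_{3-j}$ of $X_j$ has mean square error at most $P_j(1-r^2)\le P_j(1-\tau_+^2)$. Hence
$$I(X_j;Y,J|X_{3-j},U)\le C\Big(\frac{P_j(1-\tau_+^2)}{\nu_0}\Big),\qquad I(X_j;J|X_{3-j},U)\le C\Big(\frac{P_j(1-\tau_+^2)}{\nu}\Big).$$
Thus $\Delta\ge\psi(\tau)$, where
$$\psi(\tau)=C\big(P(\tau)/\nu\big)-\sum_{j=1}^2C\big(P_j(1-\tau_+^2)/\nu\big).$$
The parameter $\tau$ lies in a compact interval, so we may let $\epsilon\to0$ in (2). By (19), some $\tau$ satisfies
$$
\begin{aligned}
R_j-g&\le\varphi_j(\tau):=C\big(P_j(1-\tau_+^2)\big)-\psi(\tau),\quad j=1,2,\\
R_1+R_2-g&\le\varphi(\tau):=C(P(\tau))-2\psi(\tau).
\end{aligned}\tag{20}
$$

*Shape of the Bounds.* Each $\varphi_j$ is decreasing. For jointly Gaussian inputs of powers $P_1,P_2$ and correlation $\tau\in[0,1)$, we have $\psi(\tau)=\delta(\tau)-I(X_1;X_2|J)\le\delta(\tau)$. Equality holds at $\tau=\rho$, because
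$$(1-\rho^2)\Big(1+\frac{P(\rho)}\nu\Big)=1+\rho^2+\frac{\rho(P_1+P_2)}q=\prod_{j=1}^2\Big(1+\frac{P_j(1-\rho^2)}\nu\Big).$$
So $\psi$ is tangent to $\delta$ at $\rho$. It follows that $\varphi(\rho)=f(\rho)$ and $\varphi'(\rho)=f'(\rho)\ge0$. With $x=P(\tau)$,
$$\frac{\varphi'(\tau)}{\log e}=\frac{q(\nu-2-x)}{(1+x)(\nu+x)}-\sum_{j=1}^2\frac{2\tau_+P_j}{\nu+P_j(1-\tau_+^2)}.$$
The first term strictly decreases while it is positive, and stays nonpositive afterwards. The subtracted sum is nonnegative and nondecreasing, and it is positive at $\rho$. Consequently $\varphi$ is strictly increasing for $\tau\le\rho$. When $\rho=\rho_0$, we have $\varphi'(\rho_0)=0$, and $\varphi$ attains its maximum there.

*Choice of $\rho$.* Let $(R_1,R_2)$ be achievable. If $R_1+R_2\le f(0)+g$, then (3) holds with $\rho=0$, since Theorem 2 with constant $J$ gives $R_j\le C(P_j)$.

Otherwise, (20) for $\rho=\rho_0$ shows that $R_1+R_2\le f(\rho_0)+g$. So there is $\rho\in(0,\rho_0]$ with $R_1+R_2=f(\rho)+g$. Apply (20) for this $\rho$. It gives $\varphi(\tau)\ge\varphi(\rho)$, and hence $\tau\ge\rho$. Therefore
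$$R_j-g\le\varphi_j(\rho)=C\big(P_j(1-\rho^2)\big)-\delta(\rho),$$
which proves (3). ∎

## VI. Conclusion

For the two-user Gaussian SD-MAC with an eavesdropper on the public channel, we determined the private key capacity region up to a gap that vanishes as both powers grow. In that limit, the backward channel alone is optimal, conferencing and forward discussion add nothing, and the state costs nothing. The exact region at finite SNR is not settled here. Neither are the cases of more than two transmitters or of an eavesdropper with a channel output.
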